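# SGD Locks Overparameterized ReLU Neurons Together below a Sharp Learning-Rate Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide two-layer ReLU network can compute a linear function without any hidden neuron pointing along it. Tsikouras et al. (2026) proved that single-example SGD on a fixed Gaussian dataset nevertheless brings every neuron within angle $\widetilde O(\varepsilon)$ of a teacher pole, using $\widetilde O(d/\varepsilon^2)$ examples and $\widetilde O(d^2/\varepsilon^3)$ steps. We show that the polynomial dependence on $1/\varepsilon$ can be removed. At every width, the same algorithm reaches angle $\varepsilon$ and population error $\varepsilon^{3/2}$ with $\widetilde O(d^3)$ examples and $\widetilde O(d^2)$ steps, where $\varepsilon$ enters only through logarithms. The run then stays aligned forever and converges geometrically to an interpolant, whose hidden directions we compute to first order in the initialization scale. At moderate accuracy, $\widetilde O(d/\varepsilon^{2/3})$ examples and steps suffice. A matching lower bound shows that the learning-rate threshold for $\varepsilon$-alignment at the fitting time is $\max\{\sqrt\varepsilon/d,\,d^{-2}\}$, up to logarithmic factors.

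## 1 Introduction

When many parameter vectors fit the data, the training algorithm decides which hidden representation is learned. A linear teacher $y(x)=\beta\theta_\star^\top x$ and a student

$$f_\Psi(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(w_j^\top x),\qquad \sigma(t)=\max\{t,0\},$$

form a simple model in which this decision can be analyzed. From width four on, there are exact fits whose neurons are far from the poles $\pm\theta_\star$.

The closest result to ours is the main theorem of Tsikouras et al. (2026). They train both layers by batch-size-one SGD from small initialization and prove that every neuron approaches a pole while the network fits. Their proof keeps the trajectory close to the population dynamics, so both sampling error and gradient noise must be smaller than the target angle. They leave convergence of the same run, larger initialization scales and sharper learning rates open. We address these three problems through one question:

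*How much data and how small a step does neuronwise alignment need?*

**Informal version of Theorems 1–3.** At every width $m\ge2$, each row of the table suffices to bring all neurons within angle $\varepsilon$ of their poles. Logarithmic factors are suppressed and the failure probability is constant.

| | Initialization scale | Examples | Steps | Population error |
|---|---|---|---|---|
| Tsikouras et al. (2026) | $\varepsilon^2$ | $d/\varepsilon^2$ | $d^2/\varepsilon^3$ | $\varepsilon$ |
| Corollary 1(a) | $\varepsilon$ | $d/\varepsilon^{2/3}$ | $d/\varepsilon^{2/3}$ | $\varepsilon^{3/2}$ |
| Corollary 1(b), for $\varepsilon\ge d^{-2}$ | $\varepsilon$ | $d/\varepsilon$ | $d/\sqrt\varepsilon$ | $\varepsilon^{3/2}$ |
| Theorem 2 | $\min\{\varepsilon,d^{-7/2}\}$ | $d^3$ | $d^2$ | $\varepsilon^{3/2}$ |

In the last row, alignment holds at all later times and the run converges. The learning rates in the last two rows are optimal up to logarithms.

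**Why can the neurons be more accurate than the gradients?** Two neurons whose gates agree on the sampled example are updated by the same linear map. Noise therefore moves a group of nearby neurons as a whole, and fitting later corrects their common direction. The group is pulled apart mainly by examples on which the gates disagree. Such examples are rare, and their residuals are small because they are nearly orthogonal to the teacher.

**Why is there a threshold?** Gate disagreements create angular spread, and spread creates further disagreements. At normalized learning rate $\tau$, this feedback sustains a spread of order $(\tau d)^2$. A group with this spread sees about $\tau d^2$ disagreements in $1/\tau$ steps. When $\tau\ll d^{-2}$ the disagreements die out, and the group contracts geometrically while its norm grows. We call this *locking*.

**Summary of our contributions.**

- *Alignment needs less data and fewer steps.* Theorem 1 bounds the final angles by the initialization scale plus the cube of the noise level, under a weaker initialization assumption than before.
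- *High accuracy costs only logarithms.* Theorem 2 proves locking, alignment for all time and convergence of the same run.
- *The initialization selects the limiting directions.* Theorem 2 gives their first-order expansion, which shows that the dependence on the initialization scale is sharp.
- *The learning rate is sharp.* Theorem 3 proves that larger steps leave an angle of order $(\tau d)^2$.

## 2 Setup

**Data and algorithm.** Let $d,m\ge2$, $\|\theta_\star\|=1$, $\beta>0$ and $0<\delta<1/2$. We draw $M\ge d+\log(1/\delta)$ independent inputs $X_i\sim N(0,I_d)$ once. Each step draws an independent uniform index $I_n\in\{1,\dots,M\}$ and updates $\Psi=(a_j,w_j)_{j\le m}$ by

$$\Psi_{n+1}=\Psi_n-\eta\nabla_\Psi\,\tfrac12\bigl(f_{\Psi_n}(X_{I_n})-y(X_{I_n})\bigr)^2,\qquad \sigma'(0)=0 .$$

The normalized learning rate is $\tau=\eta\beta/\sqrt m\le1$. We write $\widehat{\mathcal L}$ for the average of these losses over the dataset and $\|\cdot\|_{L^2}$ for the Gaussian $L^2$ norm.

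**Poles, shares and tilts.** The initialization is independent of the data and indices. Put $Q=I-\theta_\star\theta_\star^\top$. Following Tsikouras et al., the growing mode of neuron $j$ is $G_j=\frac12(a_{j,0}+\theta_\star^\top w_{j,0})$, here taken with its sign. Let $s_j=\operatorname{sign}G_j$ and $S_s=\{j:s_j=s\}$. Define

$$\alpha_s^2=\frac{\sum_{j\in S_s}G_j^2}{\beta\sqrt m},\qquad \lambda_j=\frac{G_j^2}{\sum_{i\in S_{s_j}}G_i^2},\qquad b_j=\frac{Qw_{j,0}}{G_j},\qquad \bar b_s=\sum_{j\in S_s}\lambda_jb_j .$$

The *initialization scale* is $\alpha=\max_s\alpha_s$. We call $\lambda_j$ the share and $b_j$ the tilt of neuron $j$. Along the run, $u_{j,n}=w_{j,n}/\|w_{j,n}\|$ and $\theta_{j,n}=\angle(u_{j,n},s_j\theta_\star)$.

**Assumption 1 (Initialization).** For some $\kappa\ge1$, we have $\min_s\alpha_s\ge\alpha/\kappa$, and every neuron satisfies $w_{j,0}\ne0$ and $\|(a_{j,0},w_{j,0})\|\le\kappa|G_j|$.

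Constants $c,C,\alpha_0$ depend only on $\kappa$. The notation $\widetilde O$ hides powers of $\log(dm/(\varepsilon\delta))$.

The initialization of Tsikouras et al. has layer magnitudes in $[1,\frac54]\sqrt{p_0}$, modes $|G_j|\in[\frac3{16},\frac54]\sqrt{p_0}$ and class sizes in $[m/4,3m/4]$, where $p_0\asymp\beta\varepsilon^4/\sqrt m$. It therefore satisfies Assumption 1 with $\kappa=12$ and $\alpha\asymp\varepsilon^2$, at every width.

Independent weights $a_{j,0}\sim N(0,t^2)$ and $w_{j,0}\sim N(0,t^2I_d/d)$ are also covered. Each $G_j/t$ is a centered Gaussian with variance at least $1/4$, and $\mathbb E\|(a_{j,0},w_{j,0})\|^2=2t^2$. So for any $p>0$, Assumption 1 holds with probability at least $1-2^{1-m}-p$, with $\kappa$ depending only on $m$ and $p$.

## 3 SGD aligns the neurons with each other, then with the teacher

The statement uses the following time and dimension scales:

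$$L=\log\frac1\alpha,\quad T_1=\Bigl\lceil\frac{6L}\tau\Bigr\rceil,\quad T_\star=\Bigl\lceil\frac{20L}\tau\Bigr\rceil,\quad \gamma_n=\max\{(1+\tau/2)^{-n},\alpha\},\quad D=d+\log\frac M\delta,\quad \ell=\log\frac{mM}{\alpha\tau\delta}.$$

With $\mu_0=(d+\log(1/\delta))/M$, the noise levels are

$$\mu=\mu_0\log^2(e/\mu_0),\qquad \rho=\tau D\ell,\qquad \rho_1=\min\{\rho,\ \ell^2(\tau+\mu/\delta)\},\qquad \nu=\alpha+\sqrt\mu+\sqrt\rho .$$

Up to logarithms, $\mu$ is $d/M$ and $\rho$ is $\tau d$. The spread caused by gate disagreements is bounded by

$$F=L^8\nu\bigl(\mu+\rho\nu+\sqrt{\rho\rho_1}\bigr)\le3L^8\nu^3 .$$

**Theorem 1 (Alignment below the noise level).** *Let Assumption 1 hold, with $\alpha\le\alpha_0$ and $\nu\le L^{-8}$. With probability at least $1-\delta$, no hidden weight vanishes and the following statements hold.*

1. *For all $j$ and $n\le T_\star$, we have $\theta_{j,n}\le C(\gamma_n+L^3\nu)$. For $T_1\le n\le T_\star$, the weight $a_{j,n}$ has sign $s_j$ and*
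$$\Bigl|\frac{|a_{j,n}|\,\|w_{j,n}\|}{\beta\sqrt m\,\lambda_j}-1\Bigr|\le CL^3\nu .$$
*If $a_{j,0}/G_j\ge1/\kappa$, the sign of $a_{j,n}$ is $s_j$ for all $n\le T_\star$.*
2. *If $s_i=s_j$ and $n\le T_\star$, then $\angle(u_{i,n},u_{j,n})\le C(\gamma_n+F)$.*
3. *The network aligns and fits:*
$$\max_{12L/\tau\le n\le T_\star}\ \max_j\theta_{j,n}\le C(\alpha+F),\qquad \|f_{\Psi_{T_\star}}-y\|_{L^2}\le C\beta(\alpha+F)^{3/2}.$$

*Proof.* See Appendices B–E.

**Corollary 1.** *Let $\varepsilon$ be sufficiently small and $\varepsilon^3\le\alpha\le\varepsilon$. Each of the following choices gives $\max_j\theta_{j,T_\star}\le C\varepsilon$ and $\|f_{\Psi_{T_\star}}-y\|_{L^2}\le C\beta\varepsilon^{3/2}$ with probability at least $1-\delta$.*

*(a) Take $\mu,\rho\le\varepsilon^{2/3}/L^6$. This allows $M=O\bigl((d+\log(1/\delta))L^8\varepsilon^{-2/3}\bigr)$ and $T_\star=\widetilde O(d\,\varepsilon^{-2/3})$.*

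*(b) If $\varepsilon\ge d^{-2}$, take $\rho\le\sqrt\varepsilon/\ell^{10}$ and $\mu\le\delta\varepsilon/\ell^{20}$. This allows $M=\widetilde O(d/(\delta\varepsilon))$ and $T_\star=\widetilde O(d/\sqrt\varepsilon)$.*

*Proof.* In (a), $\nu\le3\varepsilon^{1/3}/L^3$. In (b), $\nu\le3\varepsilon^{1/4}/L^5$ and $\tau\le\rho/d\le\varepsilon/\ell^{10}$, so $\rho_1\le2\varepsilon/\ell^8$. In both cases $\nu\le L^{-8}$ and $F\le\varepsilon$. ∎

Tsikouras et al. also obtain alignment with the teacher while the network is still small. Part 1 with $\alpha\asymp\varepsilon^2$ and $\nu\le\varepsilon/L^3$ recovers this, with $\widetilde O(d/\varepsilon^2)$ examples and steps. Under the larger noise allowed in Corollary 1, the neurons first align with each other, and their common direction reaches accuracy $\varepsilon$ during fitting.

### 3.1 Proof sketch

**The coarse trajectory.** We divide each neuron by a deterministic logistic growth factor. In these coordinates the linearized class average is nonexpansive, so every neuron stays within $L^3\nu$ of an explicit path. This gives part 1.

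**The spread within a class.** We next compare neurons with each other. Suppose that two of them are at angle $\psi$ from one another and at angle about $\nu$ from their pole. Ignoring logarithms, their gates disagree on a fraction at most $\psi+\mu$ of the dataset, and the residual there has size $\nu$. These examples contribute a drift $\nu(\psi+\mu)$ and a fluctuation $\nu\sqrt{\rho(\psi+\mu)}$. Solving for $\psi$, and allowing for the largest single jump, gives $F$.

**The common direction.** Once the class masses are near their limits, the mean of each class follows a well-conditioned regression. Its noise is proportional to the residual, so the mean reaches the teacher up to an error smaller than the spread. What remains of the population residual has size $\psi$ on a set of measure $\psi$, which explains the exponent $3/2$.

## 4 Small steps lock the neurons for all time

In the next two theorems, $A$ is a sufficiently large absolute constant.

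**Theorem 2 (Locking and the selected limit).** *Let Assumption 1 hold with $\alpha\le\alpha_0$, and suppose that*

$$\tau\le\frac{\delta^2}{d^2\ell^A},\qquad M\ge\frac{d\,\ell^3}{\delta\tau},\qquad \alpha\le\frac{\delta}{M\ell\sqrt d}.$$

*With probability at least $1-\delta$, the conclusions of Theorem 1 hold and $\Psi_n$ converges geometrically to a limit that fits every training example. Moreover, for every $n\ge T_\star$ and every $j$,*

$$\bigl\|s_ju_{j,n}-\theta_\star-\alpha_{s_j}(b_j-\bar b_{s_j})\bigr\|\le\frac{C\alpha}\ell,$$

$$\widehat{\mathcal L}(\Psi_n)\le\beta^2\alpha^2e^{-\tau(n-T_\star)/2},\qquad \|f_{\Psi_n}-y\|_{L^2}\le C\beta\bigl(\alpha^{3/2}+\alpha e^{-\tau(n-T_\star)/4}\bigr).$$

*Proof.* See Appendix F.

For any $\varepsilon$, the hypotheses can be met with $\alpha\le\varepsilon$, $M=\widetilde O(d^3/\delta^3)$ and $T_\star=\widetilde O(d^2/\delta^2)$. From step $2T_\star$ on, all angles are then $O(\varepsilon)$ and the population error is $O(\beta\varepsilon^{3/2})$.

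The expansion also gives a lower bound. If two neurons of one class have $\|b_i-b_j\|\ge1/\kappa$, one of them stays at angle at least $c\alpha$ from its pole forever. The term $\alpha$ in Theorem 1 therefore cannot be improved.

Geometric convergence is consistent with the cubic flatness of the population loss found by Tsikouras et al. After locking, no training example lies in the thin region responsible for that flatness.

## 5 The learning rate is sharp

Corollary 1(b) and Theorem 2 reach angle $\varepsilon$ with $\tau=\max\{\sqrt\varepsilon/d,d^{-2}\}$, up to logarithms. Larger steps fail, even when the errors due to the dataset and the initialization scale are negligible.

**Theorem 3 (Large steps sustain a spread).** *Let Assumption 1 hold with $\alpha\le\alpha_0$, and set $\delta=1/10$. Suppose that two neurons of one class have $\|b_i-b_j\|\ge1/\kappa$, and that*

$$\frac{\ell^A}{d^2}\le\tau\le\frac1{d\,\ell^A},\qquad \mu\le(\tau d)^7,\qquad \alpha\le(\tau d)^3 .$$

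*Then $\max_j\theta_{j,T_\star}\ge(\tau d)^2/\ell^5$ with probability at least $4/5$.*

*Proof.* See Appendix G.

For example, the theorem applies for large $d$ to $\tau=d^{-p}$ with $1<p<2$, when $m$ is polynomial in $d$ and $M,1/\alpha$ are sufficiently large polynomials in $d$. Under its hypotheses, Theorem 1 bounds the same angle by $(\tau d)^2$ times a power of $\ell$. The two bounds therefore match.

## 6 Conclusion and limitations

Neuronwise alignment does not require SGD to follow the population dynamics to the target accuracy. It is limited by the initialization scale and by gate disagreements, and the latter die out when $\tau\ll d^{-2}$ and the dataset is large enough.

We do not show that the sample sizes are optimal. At width two, full-batch gradient descent needs only $O(d)$ examples (Tinaz et al., 2026). Corollary 1(b) and Theorem 2 depend polynomially on $1/\delta$, and control for all time is proved only under the hypotheses of Theorem 2. Theorem 3 concerns the time $T_\star$ and does not exclude slow realignment afterwards. Nonlinear teachers remain open.

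## A Related work

**Linear teachers.** The setting, the growing mode, the shares $\lambda_j$ and the logistic law for the class masses come from Tsikouras et al. (2026). Appendix C rederives their picture with a martingale argument in place of their blocks of steps. Tinaz et al. (2026) prove linear convergence of full-batch gradient descent at width two. Lemma B.1(c) is a version of their uniform gated-covariance bound, and they also use concentration that improves near the optimum. Boursier and Flammarion (2025) prove convergence of gradient flow at any width from order $d^3\log d$ examples, under an input margin that excludes Gaussians. As in their work, our last phase takes place inside a fixed activation pattern.

**Alignment from small initialization.** Early alignment was studied by Maennel et al. (2018) and Min et al. (2024). For gradient flow with a ReLU teacher and correlated inputs, Chistikov et al. (2023) show that a bundle of neurons stays together while it turns toward the teacher. We use the same separation between a bundle and its common direction. Under SGD with Gaussian inputs the bundle can be pulled apart, and we quantify when this happens. Xu and Du (2023) prove slow population convergence for an overparameterized student of a single neuron.

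**Noise and nearby neurons.** Chen et al. (2023) show that gradient noise can attract SGD to states with identical neurons. In our setting the contraction comes from norm growth, and noise opposes it. Zhao et al. (2026) study rare gate disagreements, in the context of plasticity, as a reason why gradient flow mispredicts finite-batch SGD. We use their rarity to bound the cost of alignment on a reused dataset.

## B Preliminaries

### B.1 Normalization and conventions

Write $\theta=\theta_\star$ and $T=T_\star$. Divide all parameters by $(\beta\sqrt m)^{1/2}$ and all outputs by $\beta$. Then $y=\theta^\top x$, $f=\sum_ja_j\sigma(w_j^\top x)$ and $\alpha_s^2=\sum_{j\in S_s}G_j^2$. Put $r=y-f$, $g_j=\mathbf 1\{w_j^\top x>0\}$ and $z_j=(a_j,w_j)$. A step on the example $x$ is

$$z_j^+=z_j+\Omega(h_j)z_j,\qquad h_j=\tau rg_jx,\qquad \Omega(h)(a,w)=(h^\top w,\ ah). \tag{1}$$

The map $\Omega(h)$ is symmetric and has norm $\|h\|$.

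Almost surely no $w_{j,n}$ is zero. Indeed, for a fixed sequence of indices and gates, $w_{j,n}$ is a polynomial in the data that equals $w_{j,0}\ne0$ when the data vanish, and there are countably many such sequences.

We write $\widehat{\mathbb E}$, $\widehat{\mathbb P}$ and $\|\cdot\|_M$ for the mean, probability and $L^2$ norm over the dataset. The expectation $\mathbb E_n$ is conditional on the dataset and $I_0,\dots,I_{n-1}$. We use the abbreviations

$$\bar\nu=L^3\nu,\qquad \iota=L\sqrt{\bar\nu}\le L^{-3/2},\qquad \phi_n=\gamma_n+\bar\nu,\qquad \psi_n=\gamma_n+F,\qquad \omega(t)=Lt+\mu .$$

Note that $F\le3\nu^2\le\bar\nu$. The constant $\alpha_0$ is chosen last, so $L$ and $\ell\ge L$ exceed any constant that appears below.

### B.2 The dataset

We use three standard facts.

- **(E1)** Consider a class of sets of VC dimension $O(d)$ and $M'\ge d$ independent samples from $\mathbb P$, with empirical measure $\mathbb P'$. With probability at least $1-\delta/100$, every set $E$ in the class satisfies $|\mathbb P'(E)-\mathbb P(E)|\le C\sqrt{(d+\log(1/\delta))/M'}$ and $M'\mathbb P'(E)\le2M'\mathbb P(E)+C(d\log(eM'/d)+\log(1/\delta))$ (Boucheron et al., 2005, Sections 3 and 5). We apply this to Boolean combinations of at most four affine half-spaces.
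- **(E2)** A $k\times d$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt d+Ct$, and a standard Gaussian vector in $\mathbb R^k$ has norm within $Ct$ of $\sqrt k$, each with probability at least $1-2e^{-t^2}$ (Vershynin, 2018).
- **(E3)** A martingale started at zero, with increments bounded by $J$ and total conditional variance at most $v$, exceeds $C(\sqrt{vt}+Jt)$ with probability at most $e^{-t}$ (Freedman, 1975).

For nonzero $u,v$, the *wedge* $W(u,v)$ is the set where $\mathbf 1\{u^\top x>0\}\ne\mathbf 1\{v^\top x>0\}$. On it,

$$|u^\top x|+|v^\top x|=|(u-v)^\top x| . \tag{2}$$

**Lemma B.1 (Uniform data bounds).** *With probability at least $1-\delta/8$:*

*(a) For every $i$, $\|X_i\|^2\le CD$, $\ c\delta/M\le|\theta^\top X_i|\le C\sqrt\ell$, and $\|QX_i\|\ge\sqrt d-C\sqrt\ell$.*

*(b) Every set $E$ with $\widehat{\mathbb P}(E)\le p\le1$ has $\|\widehat{\mathbb E}\mathbf 1_Exx^\top\|\le C(p\log(e/p)+\mu_0)$.*

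*(c) If $E$ is a half-space through the origin or a wedge, then $\|\widehat{\mathbb E}\mathbf 1_Exx^\top-\mathbb E\mathbf 1_Exx^\top\|\le C\sqrt\mu$.*

*(d) If $W=W(u,v)$ and $t\ge\max\{\alpha,\angle(u,v)\}$, then for every vector $e$ and function $g$,*
$$\|\mathbf 1_We^\top x\|_M\le C\sqrt{\omega(t)}\,\|e\|,\qquad \|\widehat{\mathbb E}\mathbf 1_Wgx\|\le C\sqrt{\omega(t)}\,\|\mathbf 1_Wg\|_M .$$

*(e) If $\|v\|=1$ and $B^2\ge C\ell$, then $\widehat{\mathbb P}(|v^\top x|>B)\le C\mu_0/B^2$.*

*Proof.* Part (a) follows from (E2), the bounded Gaussian density and a union bound. For (b), apply (E2) to each of the at most $(eM/k)^k$ subsets of $k$ examples, with $t^2=k\log(eM/k)+k+\log(200/\delta)$.

For (c), take a unit vector $v$ and $t_0=4\log(e/\mu_0)$. Integrating the first bound of (E1) for the sets $E\cap\{(v^\top x)^2>t\}$ over $0\le t\le t_0$ bounds the deviation of $\mathbf 1_E\min\{(v^\top x)^2,t_0\}$ by $Ct_0\sqrt{\mu_0}\le C\sqrt\mu$. The set $\{(v^\top x)^2>t_0\}$ has empirical measure at most $C\sqrt{\mu_0}$, so by (b) the empirical remainder is at most $C\sqrt\mu$. The Gaussian remainder is at most $4e^{-t_0/2}$.

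For (d), the wedge has Gaussian measure at most $t/\pi$. By (E1) its empirical measure is at most $C(t+\mu_0\log(e/\mu_0))$. Part (b) and $t\ge\alpha$ give $\|\widehat{\mathbb E}\mathbf 1_Wxx^\top\|\le C\omega(t)$, and Cauchy–Schwarz gives both claims.

For (e), if the set has empirical measure $p\ge1/M$, then (b) gives $pB^2\le C(p\log(eM)+\mu_0)$. Rearrange. ∎

From now on we condition on a dataset satisfying Lemma B.1, except in Lemma F.1.

**Lemma B.2 (Gaussian wedges).** *If $\vartheta=\angle(u,v)<\pi$ and $e$ is the unit bisector of $u$ and $v$, then*
$$\frac\vartheta\pi(I-ee^\top)\preceq\mathbb E\,\mathbf 1_{W(u,v)}xx^\top\preceq\frac{2\vartheta}\pi I .$$

*Proof.* In polar coordinates in the plane of $u$ and $v$, the matrix has eigenvalue $(\vartheta-\sin\vartheta)/\pi$ along $e$ and $(\vartheta+\sin\vartheta)/\pi$ along the other direction of the plane. On the orthogonal complement its eigenvalue is $\vartheta/\pi$. ∎

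### B.3 The mean force

Define

$$V_s=\sum_{j\in S_s}a_jw_j,\quad U_s=\theta-V_s,\quad R=\max_s\|U_s\|,\quad \Pi=\sum_j|a_j|\|w_j\|,\quad H_j=\widehat{\mathbb E}\,rg_jx .$$

Thus $\mathbb E_nh_j=\tau H_j$.

**Lemma B.3.** *If $t\ge\max\{\alpha,\max_j\angle(w_j,s_j\theta)\}$, then*

$$\|H_j-\tfrac12U_{s_j}\|\le C\bigl(\sqrt\mu R+\Pi t\,\omega(t)\bigr),\qquad \|r\|_M\le C\bigl(R+\Pi t\sqrt{\omega(t)}\bigr),$$

$$\max_i|r(X_i)|\le C\sqrt D\,(R+\Pi t),\qquad \|r\|_{L^2}\le C(R+\Pi t^{3/2}).$$

*Proof.* With $\chi_s=\mathbf 1\{sy>0\}$, we have the identity

$$r=\sum_s\chi_sU_s^\top x+\sum_i(\chi_{s_i}-g_i)\,a_iw_i^\top x . \tag{3}$$

The $i$th term of the last sum is supported on $W_i=W(u_i,s_i\theta)$. By (2), it is at most $|a_i|\|w_i\|\,|(u_i-s_i\theta)^\top x|$ in absolute value. The three bounds on $r$ follow from Lemmas B.1 and B.2.

By Lemma B.1(d), the last sum in (3) contributes at most $C\Pi t\omega(t)$ to $H_j$. With $s=s_j$, the first sum contributes

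$$\widehat{\mathbb E}[g_jxx^\top]U_s+\widehat{\mathbb E}[g_j\chi_{-s}xx^\top](V_s-V_{-s}).$$

The first matrix is $\frac12I+O(\sqrt\mu)$ by Lemma B.1(c). The second integrand is supported on $W_j$, where $|u_i^\top x|\le|(u_i-s_i\theta)^\top x|+|(u_j-s\theta)^\top x|$ for every $i$. Lemma B.1(d) therefore bounds the second term by $C\Pi t\omega(t)$. ∎

Whenever $\Pi\le C$, we also have $\|r\|_M\le C$ and $|r(x)|\le C\|x\|$, so that

$$\|h_j\|\le C\tau D,\qquad \mathbb E_n\|h_j\|^2\le C\tau^2D . \tag{4}$$

### B.4 Two stochastic recursions

**Lemma B.4 (Upper envelope).** *Let $(Y_k)_{k\ge k_0}$ be an adapted process in a Euclidean space and $\mathsf s\ge k_0$ a stopping time. Suppose that deterministic numbers $P_k>0$ and $e_k,v_k,J_k\ge0$ satisfy, on $\{k<\mathsf s\}$,*

$$\|\mathbb E_kY_{k+1}\|\le P_k\|Y_k\|+e_k,\qquad \mathbb E_k\|Y_{k+1}-\mathbb E_kY_{k+1}\|^2\le v_k,\qquad \|Y_{k+1}-\mathbb E_kY_{k+1}\|\le J_k .$$

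*Put $P_{k,n}=P_k\cdots P_{n-1}$. With probability at least $1-\delta/(100m)$, for all $k_0\le n\le\min\{\mathsf s,T\}$,*

$$\|Y_n\|\le P_{k_0,n}\|Y_{k_0}\|+\sum_kP_{k+1,n}e_k+C\Bigl(\ell\sum_kP_{k+1,n}^2v_k\Bigr)^{1/2}+C\ell\max_kP_{k+1,n}J_k,$$

*where $k$ ranges over $k_0\le k<n$.*

*Proof.* Fix $n$. Replacing $Y_k$ by $P_{k,n}Y_k$ reduces the claim to $P_k=1$. Let $v=\sum_kv_k$, which we may assume positive, and $Z_k=(\|Y_k\|^2+v)^{1/2}$. By Jensen's inequality,

$$\mathbb E_kZ_{k+1}\le\bigl((\|Y_k\|+e_k)^2+v+v_k\bigr)^{1/2}\le Z_k+e_k+\frac{v_k}{2\sqrt v}.$$

Since $Z_{k+1}$ is a 1-Lipschitz function of $Y_{k+1}$, the increments $\mathbf 1\{k<\mathsf s\}(Z_{k+1}-\mathbb E_kZ_{k+1})$ are bounded by $2J_k$ and have conditional variance at most $v_k$. Apply (E3) with $t=C\ell$ and take a union bound over $n\le T$. ∎

**Lemma B.5 (Lower barrier).** *Let $(Z_k)_{k\ge k_0}$ be real and adapted, $\mathsf s\ge k_0$ a stopping time and $z_*>0$. Suppose that on $\{k<\mathsf s\}$ we have $\mathbb E_k(Z_{k+1}-Z_k)^2\le v$, and that there $\mathbb E_kZ_{k+1}\ge Z_k$ whenever $z_*\le Z_k\le2z_*$. The probability that $Z_{k_0}\ge2z_*$ and $Z_n<z_*$ for some $n\le\min\{\mathsf s,T\}$ is at most $Tv/z_*^2$.*

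*Proof.* The function $\Phi(Z)=(2-Z/z_*)_+^2$ is nonincreasing, vanishes on $[2z_*,\infty)$ and has a $2/z_*^2$-Lipschitz derivative. Hence $\mathbb E_k\Phi(Z_{k+1})\le\Phi(Z_k)+v/z_*^2$ when $k<\mathsf s$ and $Z_k\ge z_*$. Stop also at the first time $Z_k<z_*$, when $\Phi\ge1$, and use Markov's inequality. ∎

In every application, the stopping time also includes the first failure of any trajectory bound proved earlier. We may therefore use those bounds in conditional expectations. On the events already constructed, this extra stopping does not occur by time $T$.

## C The coarse trajectory

For each class define a deterministic growth factor by

$$\Gamma_{s,0}=1,\qquad \Gamma_{s,n+1}=(1+\tau_{s,n})\Gamma_{s,n},\qquad \tau_{s,n}=\tfrac\tau2(1-q_{s,n}),\qquad q_{s,n}=\alpha_s^2\Gamma_{s,n}^2 .$$

Put $q_n=\max_sq_{s,n}$.

**Lemma C.1 (Logistic growth).** *We have $q_n\le1$ and $c\gamma_n\le1/\Gamma_{s,n}\le C\gamma_n$, so $q_n\le C\alpha^2/\gamma_n^2$. For $n\ge T_1$, $\gamma_n=\alpha$ and $1-q_{s,n}\le\alpha$.*

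*Proof.* The sequence $x_n=\sqrt{q_{s,n}}$ starts in $[\alpha/\kappa,\alpha]$ and satisfies

$$x_{n+1}=x_n\bigl(1+\tfrac\tau2(1-x_n^2)\bigr),\qquad 1-x_{n+1}=(1-x_n)\bigl(1-\tfrac\tau2x_n(1+x_n)\bigr).$$

It therefore increases and stays below $1$, which gives $\Gamma_{s,n}\le\min\{(1+\tau/2)^n,\kappa/\alpha\}$. While $x_n\le1/2$, it grows by a factor at least $1+3\tau/8$. So $\sum\tau x_n^2\le C$ over those steps, and $\Gamma_{s,n}\ge c(1+\tau/2)^n$ there. Afterwards $\Gamma_{s,n}\ge1/(2\alpha)$, and $1-x_n$ shrinks by a factor at most $1-3\tau/8$. Reaching $1-x_n\le\alpha/2$ takes at most $(\frac{16}3L+C)/\tau\le T_1$ steps. ∎

Let $o=(1,\theta)$. For $j\in S_s$, put $\zeta_{j,n}=z_{j,n}/(G_j\Gamma_{s,n})-o$. By the definition of $G_j$, the vector $\zeta_{j,0}$ is orthogonal to $o$ and has norm at most $\kappa$. Thus $\zeta_{j,0}=(0,b_j)+t_j(1,-\theta)$ for a scalar $t_j$. Define

$$\widehat\zeta_{j,n}=\frac{(0,b_j)}{\Gamma_{s,n}}+t_j(1,-\theta)\prod_{k<n}\frac{1-\tau_{s,k}}{1+\tau_{s,k}} .$$

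The product lies in $(0,\Gamma_{s,n}^{-2}]$.

**Proposition C.2.** *With probability at least $1-\delta/50$, $\|\zeta_{j,n}-\widehat\zeta_{j,n}\|\le\bar\nu$ for all $j$ and $n\le T$.*

*Proof.* Put $Y_j=\zeta_j-\widehat\zeta_j$, and let a bar denote the $\lambda_j$-weighted average over a class. Stop when some $\|Y_j\|>\bar\nu$ or some $\|\bar Y_s\|>L^{3/2}\nu$. Before that time, $\|\zeta_j\|\le C\phi_n$, all angles to the poles are at most $C\phi_n$, and $\Pi\le Cq_n$.

Let $N(a,w)=a\theta+w$, so that $\Omega(h)o=N^\top h$. Expanding $V_s$ gives

$$U_s=(1-q_{s,n})\theta-q_{s,n}N\bar\zeta_s+O(q_n\phi_n^2). \tag{5}$$

By Lemma C.1, $Lq_n\phi_n^2\le CL\bar\nu^2\le C\nu$. Lemma B.3 then yields

$$\tau H_j=\tau_{s,n}\theta-\tfrac\tau2q_{s,n}N\bar\zeta_s+O(\tau\nu).$$

Insert this in (1) and use $\Omega(\theta)o=o$. The term bilinear in $\bar\zeta_s$ and $\zeta_j$ is $O(\tau q_n\phi_n^2)$, so

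$$\mathbb E_n\zeta_j^+=\mathcal A\zeta_j-\mathcal B\bar\zeta_s+O(\tau\nu),\qquad \mathcal A=\frac{I+\tau_{s,n}\Omega(\theta)}{1+\tau_{s,n}},\qquad \mathcal B=\frac{\tau q_{s,n}N^\top N}{2(1+\tau_{s,n})}.$$

We have $\widehat\zeta_j^+=\mathcal A\widehat\zeta_j$ and $\|\mathcal B\widehat\zeta_j\|\le C\tau q_n\gamma_n\le C\tau\alpha$. Hence

$$\mathbb E_nY_j^+=\mathcal AY_j-\mathcal B\bar Y_s+O(\tau\nu),\qquad \mathbb E_n\bar Y_s^+=(\mathcal A-\mathcal B)\bar Y_s+O(\tau\nu).$$

Both $\mathcal A$ and $\mathcal A-\mathcal B$ are symmetric with spectrum in $[0,1]$. By (4), Lemma B.4 applies with $P_k=1$, $v_k=C\tau^2D$ and $J_k=C\tau D$, and its two noise terms total at most $C\sqrt{L\rho}$. Up to and including the stopping time, it gives $\|\bar Y_s\|\le CL\nu$ and $\|Y_j\|\le CL^{5/2}\nu$. Both bounds are below the thresholds, so the process does not stop by time $T$. ∎

Part 1 of Theorem 1 follows. The angle bound was noted in the proof. For $n\ge T_1$ we have $z_{j,n}=s_j\sqrt{\lambda_j}\,(o+O(\bar\nu))$, which gives the sign and the mass. At all times, $a_{j,n}/(G_j\Gamma_{s,n})$ is within $\bar\nu$ of a number between $a_{j,0}/G_j$ and $1$, which gives the last claim.

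## D The spread within a class

Let $n_0$ be the first $n$ with $\gamma_n\le\sqrt{\bar\nu}$. For $n_0\le n\le T$, Proposition C.2 shows that $a_j$ has sign $s_j$ and that $\xi_j=w_j/a_j$ satisfies

$$\xi_{j,n}=\theta+b_j/\Gamma_{s_j,n}+O(\bar\nu). \tag{6}$$

In this range $\omega(\phi_n)\le1$, so (5) and Lemma B.3 give

$$\tau H_j=\tau_{s_j,n}\theta+O\bigl(\tau(\sqrt\mu+q_n\phi_n)\bigr)=\tau_{s_j,n}\theta+O(\tau\phi_n). \tag{7}$$

Fix any reference neuron in each class, and mark its quantities by $\circ$. For $j\in S_s$, put $\Delta_j=\xi_j-\xi_s^\circ$ and $\widehat\Delta_{j,n}=(b_j-b_s^\circ)/\Gamma_{s,n}$.

**Proposition D.1.** *Outside a further event of probability at most $\delta/7$, for all $j$ and $n_0\le n\le T$,*

$$\|\Delta_{j,n}-\widehat\Delta_{j,n}\|\le C\bigl(\iota\psi_n+\sqrt{F\psi_n}\bigr).$$

*In particular, $\|\Delta_{j,n}\|\le C\psi_n$.*

*Proof.* Stop when some $\|\Delta_{j,n}\|>K\psi_n$. The constant $K\ge1$ is chosen at the end, and the constants $C$ in this proof do not depend on it. By (6), we also have $\|\Delta_{j,n}\|\le C\phi_n$.

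**Step 1 (exact decomposition).** By (1), $\xi_j^+=\mathcal T_{h_j}(\xi_j)$, where

$$\mathcal T_h(\xi)=\frac{\xi+h}{1+h^\top\xi}=\xi+\frac{(I-\xi\xi^\top)h}{1+h^\top\xi}.$$

Adding and subtracting $\mathcal T_{h^\circ}(\xi_j)$ gives

$$\Delta_j^+=\Delta_j+\Lambda_j\Delta_j+\Xi_j, \tag{8}$$

$$I+\Lambda_j=\frac{I-\mathcal T_{h^\circ}(\xi^\circ)\,h^{\circ\top}}{1+h^{\circ\top}\xi_j},\qquad \Xi_j=(g_j-g^\circ)\,\frac{\tau r\,(I-\xi_j\xi_j^\top)x}{1+\tau r\,\xi_j^\top x}.$$

All denominators are $1+O(\tau D)$. The term $\Xi_j$ is supported on the wedge $W=W(w_j,w^\circ)$.

**Step 2 (the common map).** We have $\Lambda_j=-(h^{\circ\top}\xi_j)I-\xi^\circ h^{\circ\top}+O(\|h^\circ\|^2)$. By (4), (6) and (7),

$$\|\Lambda_j\|\le C\|h^\circ\|,\qquad \mathbb E_n\Lambda_j=-\tau_{s,n}(I+\theta\theta^\top)+O(\tau\phi_n). \tag{9}$$

**Step 3 (gate disagreements).** On $W$, (2) gives $|\xi_s^{\circ\top}x|\le|\Delta_j^\top x|$. Since $|r|\le|\theta^\top x|+\sum_ia_i^2|\xi_i^\top x|$ and $\sum_ia_i^2\le C$, we obtain on $W$

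$$|r|\le C\Bigl(|\Delta_j^\top x|+\sum_{s'=\pm1}|(\xi_{s'}^\circ-\theta)^\top x|+\sum_ia_i^2|\Delta_i^\top x|\Bigr). \tag{10}$$

Put $\omega_n=KL\psi_n+\mu$, which is at most $2K\iota+\mu\le1$. Lemma B.1(d) gives $\|\mathbf 1_Wr\|_M\le C\phi_n\sqrt{\omega_n}$.

Let $B^2=C_B\min\{D,\ \ell+T\mu/\delta\}$. Call an example *regular* at time $n$ if $|(\xi_s^\circ-\theta)^\top x|\le B\|\xi_s^\circ-\theta\|$ for both signs $s$. For a large constant $C_B$, Lemma B.1(a) and (e) show that an irregular example is drawn at some time $n<T$ with probability at most $\delta/8$.

Let $\Xi_j'$ equal $\Xi_j$ on regular examples and zero on the others. Lemma B.1(d) and (10) give

$$\|\mathbb E_n\Xi_j'\|\le C\tau\phi_n\omega_n,\qquad \mathbb E_n\|\Xi_j'\|^2\le C\tau^2D\phi_n^2\omega_n,\qquad \|\Xi_j'\|\le C\tau\sqrt D\,r_n^*, \tag{11}$$

where $r_n^*=C(B\phi_n+K\sqrt D\,\psi_n)$ bounds $|r|$ on the regular examples in $W$. We run (8) with $\Xi_j'$ in place of $\Xi_j$, and stop immediately after an irregular draw. If no such draw occurs, this process is the true one.

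**Step 4 (summation).** Put $Y_n=\Delta_{j,n}-\widehat\Delta_{j,n}$. By (6), $\|Y_{n_0}\|\le C\sqrt{\bar\nu}\,\gamma_{n_0}$. The matrix $I-\tau_{s,n}(I+\theta\theta^\top)$ has norm at most $(1+\tau_{s,n})^{-1}$. Since $\widehat\Delta_{j,n}\perp\theta$, it maps $\widehat\Delta_{j,n}$ to $\widehat\Delta_{j,n+1}+O(\tau^2\gamma_n)$. Lemma B.4 therefore applies with $P_k=(1+\tau_{s,k})^{-1}$ and

$$e_k=C\tau\phi_k\omega_k,\qquad v_k=C\tau^2D\,(K^2\psi_k^2+\phi_k^2\omega_k),\qquad J_k=C\tau\,(\sqrt DB\phi_k+KD\psi_k).$$

Lemma C.1 gives $P_{k+1,n}\le C\gamma_n/\gamma_k$. Consequently $P_{k+1,n}\psi_k\le C\psi_n$ and $P_{k+1,n}\phi_k\le C\phi_n$. We also have $\sum_{n_0\le k<T}\tau\phi_k\le C\sqrt{\bar\nu}$ and $\ell\tau B^2\le C\rho_1$. The three accumulated terms thus satisfy

$$\sum_kP_{k+1,n}e_k\le CK\iota\psi_n+CL\mu(\gamma_n+\bar\nu),$$

$$\ell\sum_kP_{k+1,n}^2v_k\le CL\rho\,\bigl(K^2\psi_n^2+KL\bar\nu^2\psi_n+\bar\nu^2\mu\bigr),$$

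$$\ell\max_kP_{k+1,n}J_k\le C\sqrt{\rho\rho_1}\,(\gamma_n+\bar\nu)+CK\rho\psi_n .$$

In the second line we used $\phi_k^2\omega_k\le2\gamma_k^2+2\bar\nu^2\omega_k$.

Since $\sqrt{\rho\mu}\le\mu+\sqrt{\rho\rho_1}$, each of $L\mu\bar\nu$, $L^2\rho\bar\nu^2$, $\bar\nu\sqrt{L\rho\mu}$ and $\bar\nu\sqrt{\rho\rho_1}$ is at most $F$. Each of $L\mu$ and $\sqrt{L\rho}$ is at most $\iota$. Up to and including the stopping time, we conclude that

$$\|Y_n\|\le C\bigl(K\iota\psi_n+\sqrt{KF\psi_n}\bigr),\qquad \|\Delta_{j,n}\|\le C(1+K\iota+\sqrt K)\psi_n .$$

Choose $K$ large and then $\alpha_0$ small. The last bound is then below $K\psi_n$, so the threshold is never crossed. A union bound over $j$ completes the proof. ∎

This proves part 2 of Theorem 1 for $n\ge n_0$. For $n<n_0$ it follows from part 1, because then $\bar\nu\le\gamma_n$.

## E Fitting corrects the common direction

**Proposition E.1.** *Let $\alpha\le\psi\le\alpha+F$, and put $e_*=L\psi(\omega(\psi)+\rho)\le\psi$. Outside a further event of probability at most $\delta/100$, the following holds. If $\|\Delta_{j,n}\|\le C\psi$ for all $j$ and $T_1\le n\le T$, then throughout this range*

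$$R_n\le\bar R_n:=L\bar\nu\,(1-\tau/4)^{n-T_1}+e_*,\qquad \max_j\theta_{j,n}\le C(\bar R_n+\psi).$$

*In particular, $R_T\le2e_*$.*

*Proof.* For $n\ge T_1$, Proposition C.2 gives $R_n\le C\bar\nu$ and

$$\sum_{j\in S_s}a_j^2=1+O(\bar\nu),\qquad \mathcal K_s:=\sum_{j\in S_s}(a_j^2I+w_jw_j^\top)=I+\theta\theta^\top+O(\bar\nu). \tag{12}$$

Stop when $R_n>\bar R_n$ or the assumed bound on the $\Delta_j$ fails. For $j\in S_s$ we have $(\sum_{i\in S_s}a_i^2)\xi_j=\theta-U_s+O(\psi)$. Before stopping, all angles are therefore at most $t=C(\bar R_n+\psi)$.

Since $\omega(\bar R_n)\le1/L$, the definition of $e_*$ gives $t\omega(t)+\rho t\le C\bar R_n/L$. Lemma B.3 now yields

$$\|H_j-\tfrac12U_{s_j}\|+\sqrt\rho\,\|r\|_M+\ell\,\|h_j\|\le C\bar R_n/L .$$

By (1), the exact update is

$$U_s^+=U_s-\sum_{j\in S_s}(a_j^2I+w_jw_j^\top)h_j-\sum_{j\in S_s}a_j(h_j^\top w_j)h_j . \tag{13}$$

Thus $\mathbb E_nU_s^+=(I-\frac\tau2\mathcal K_s)U_s+O(\tau\bar R_n/L)$. Lemma B.4 applies with

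$$P_k=1-\tau/3,\qquad e_k=C\tau\bar R_k/L,\qquad \ell v_k=C\tau\bar R_k^2/L^2,\qquad \ell J_k=C\bar R_k/L .$$

Because $P_{k+1,n}\bar R_k\le C(1-\tau/12)^{n-k}\bar R_n$, it gives $\|U_{s,n}\|\le C\bar R_n/L<\bar R_n$. The threshold is therefore never crossed. Finally, $L\bar\nu(1-\tau/4)^{T-T_1}\le\alpha^3\le e_*$. ∎

**Proof of Theorem 1.** Parts 1 and 2 were proved above. For part 3, apply Proposition E.1 with $\psi=\alpha+F$. For $n\ge12L/\tau$ we have $\bar R_n\le2\psi$, which gives the angle bound.

Since $\psi\le2L^{-8}$ and $F\ge L^8(\mu^{3/2}+\rho^2)$, we have $L(\omega(\psi)+\rho)\le\sqrt\psi$. Hence $R_T\le2\psi^{3/2}$, and Lemma B.3 gives $\|r\|_{L^2}\le C\psi^{3/2}$ at time $T$. The failure probabilities sum to less than $\delta/3$. ∎

## F Locking and convergence

Assume the hypotheses of Theorem 2 with $A\ge40$, and put $\gamma_*=\delta\tau/\ell^2$. Since $D\le d\ell$, these hypotheses give

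$$\mu\le\delta\tau,\qquad \alpha\le\gamma_*,\qquad \rho\le\tau d\ell^2,\qquad \rho_1\le2\ell^2\tau,\qquad \nu\le3\sqrt\rho .$$

It follows that $\nu\le L^{-8}$, that $\bar\nu\le\iota\le1/\ell$, and that

$$F\le C\ell^{12}\,\tau\cdot d\sqrt\tau\le\gamma_*/\ell^2 . \tag{14}$$

Call step $n$ *tight* if $\|u_{j,n}-u^\circ_{s_j,n}\|\le\psi_*:=\ell^{1/4}\gamma_*$ for every $j$. Say that the step *splits* if two neurons of one class have different gates on $X_{I_n}$.

**Lemma F.1 (Tight classes do not split).** *Over the data and the indices together, the probability that Lemma B.1(a) holds and some tight step $n<T$ splits is at most $\delta/8$.*

*Proof.* We reveal each example when it is first drawn, using the filtration $\mathcal G_n=\sigma(I_k,X_{I_k}:k<n)$. The state $\Psi_n$ is $\mathcal G_n$-measurable. By (2), a split in class $s$ requires $|u_s^{\circ\top}x|\le\max_{j\in S_s}|(u_j-u_s^\circ)^\top x|$.

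*New examples.* Given $\mathcal G_n$ and a new index $I_n$, the example is standard Gaussian. At a tight step, the maximum above is at most $C\psi_*\sqrt\ell$ for both classes, except with probability $\delta/(100T)$. Since $u_s^{\circ\top}x$ has bounded density, the total probability of a split on a new example is at most $\delta/100+CT\psi_*\sqrt\ell\le\delta/50$.

*Repeated examples.* Under Lemma B.1(a), a split at a tight step requires the example to lie in one of the two slabs $\{|u_s^{\circ\top}x|\le C\sqrt D\psi_*\}$. Given the index sequence, the distinct examples drawn before time $T$ are at most $T$ independent Gaussians. Pad them to $T$ with independent ones and apply (E1). With probability at least $1-\delta/100$, every slab of this width contains at most $CT\sqrt D\psi_*+Cd\ell\le C'd\ell$ of them.

The set of previously drawn examples in the two current slabs is $\mathcal G_n$-measurable. When it has at most $2C'd\ell$ elements, $I_n$ selects one with conditional probability at most $2C'd\ell/M$. The sum over $n<T$ is at most $C\delta/\ell$. ∎

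**Proof of Theorem 2.**

**Step 1 (the spread keeps contracting).** Let $n_1$ be the first $n$ with $\gamma_n\le\gamma_*$, so $n_0\le n_1\le T_1$. By (14) and Proposition D.1, $\|\Delta_{j,n_1}-\widehat\Delta_{j,n_1}\|\le C\gamma_{n_1}/\ell$.

From $n_1$ on, run (8) with $\Xi_j$ replaced by zero. Stop immediately after a split, or when some $\|\Delta_{j,n}\|>K\gamma_n$. Every step before this stopping time is tight, so on the event of Lemma F.1 there is no split and the process is the true one. By (9), Lemma B.4 applies with the same $P_k$ as in Appendix D and

$$e_k=CK\tau\phi_k\gamma_k,\qquad v_k=CK^2\tau^2D\gamma_k^2,\qquad J_k=CK\tau D\gamma_k .$$

It gives $\|\Delta_{j,n}-\widehat\Delta_{j,n}\|\le C(1/\ell+K\iota)\gamma_n$. For a large constant $K$ the threshold is never crossed, and

$$\|\Delta_{j,n}-\widehat\Delta_{j,n}\|\le C\gamma_n/\ell\qquad(n_1\le n\le T). \tag{15}$$

**Step 2 (the state at time $T$).** Proposition E.1 now applies with $\psi=\alpha$. It gives $R_T\le6L\alpha\rho$, and hence

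$$DR_T/\sqrt\delta\le\alpha/\ell . \tag{16}$$

Average (15) at $n=T$ over a class, with weights $a_i^2/\sum_{k\in S_s}a_k^2=\lambda_i(1+O(\bar\nu))$. Using $1/\Gamma_{s,T}=\alpha_s(1+O(\alpha))$ and $\sum_{i\in S_s}a_i^2\xi_i=\theta-U_s$, we obtain

$$\Bigl(\sum_{i\in S_s}a_i^2\Bigr)\xi_j=\theta+\alpha_s(b_j-\bar b_s)+O(\alpha/\ell)\qquad(j\in S_s).$$

The tilts are orthogonal to $\theta$, so the right side has norm $1+O(\alpha/\ell)$. Normalizing proves the expansion of $s_ju_{j,n}$ at $n=T$.

**Step 3 (all later times).** Let $\mathsf s$ be the first $n\ge T$ at which $\|z_{j,n}-z_{j,T}\|>\alpha\|z_{j,T}\|$ for some $j$. For $T\le n<\mathsf s$, (12) remains valid and all angles are at most $C\alpha$. The hypothesis on $\alpha$ and Lemma B.1(a) give

$$|(u_j-s_j\theta)^\top X_i|\le C\alpha\sqrt D\le\frac{C\delta}{M\sqrt\ell}<|\theta^\top X_i|\qquad\text{for all }i,j.$$

Thus $g_j=\chi_{s_j}$ on the entire dataset, and (3) gives $h_j=\tau\chi_sxx^\top U_s$ for $j\in S_s$. By (12), (13) and Lemma B.1(c),

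$$\mathbb E_n\|U_s^+\|^2\le\|U_s\|^2-2\tau\,U_s^\top\mathcal K_s\widehat{\mathbb E}[\chi_sxx^\top]U_s+C\tau^2D\|U_s\|^2\le(1-\tau/2)\|U_s\|^2 .$$

The process $(1-\tau/2)^{-(n-T)}\sum_s\|U_{s,n}\|^2$, stopped at $\mathsf s$, is therefore a nonnegative supermartingale. By the maximal inequality, with conditional probability at least $1-\delta/8$,

$$R_n\le4\delta^{-1/2}R_T\,e^{-\tau(n-T)/4}\qquad(T\le n\le\mathsf s). \tag{17}$$

On this event, (16) gives $\sum_{T\le n<\mathsf s}\|h_{j,n}\|\le C\tau D\sum_nR_n\le C\alpha/\ell$. By (1), each neuron moves by at most $C\alpha/\ell$ times its norm at time $T$.

Hence $\mathsf s=\infty$, and the expansion from Step 2 persists for all $n\ge T$. The increments decay geometrically, so $\Psi_n$ converges geometrically. The bound on $\widehat{\mathcal L}$ follows from $\|r\|_M\le CR_n$, (16) and (17). The population bound follows from Lemma B.3 with $t=C\alpha$. The failure probabilities sum to less than $\delta$. ∎

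## G The lower bound

**Proof of Theorem 3.** Put $\bar\tau=\tau d$. In this appendix, $x\lesssim x'$ and $x=\widetilde O(x')$ mean $|x|\le\ell^{C_0}x'$ for an absolute exponent $C_0$ that does not depend on $A$. The hypotheses give

$$\bar\tau\le\ell^{-A},\qquad \tau\le\ell^{-A}\bar\tau^2,\qquad d\ge\ell^{2A},\qquad D\le2d,\qquad \sqrt{\bar\tau}\le\bar\nu\le\ell^4\sqrt{\bar\tau},\qquad \bar\tau^2\le F\lesssim\bar\tau^2 .$$

In particular, Theorem 1 applies. We use the stopped process of Appendix D, which is the true process outside an event of probability $\delta$.

Of the two given neurons, take the one with the larger tilt as the reference, so that $\|b^\circ\|\ge1/(2\kappa)$. Call the other $j$, let $s$ be their class, and drop the index $j$ from $\Delta,\Lambda,\Xi'$. Let $n_2,n_3,n_4$ be the first times at which $\gamma_n$ is at most $\ell\bar\nu$, $\ell F$ and $\ell^3\alpha$, respectively. Then $n_0\le n_2\le n_3\le n_4\le T_1$, and

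$$\phi_n\le2\ell^5\sqrt{\bar\tau}\quad(n\ge n_2),\qquad q_n\le C\ell^{-6}\quad(n\le n_4),\qquad \psi_n\lesssim\bar\tau^2\quad(n\ge n_3). \tag{18}$$

For $n\ge n_2$ and either neuron, Lemma B.1(a) and (6) give

$$\|Q(I-\xi\xi^\top)X_i\|\ge\sqrt d/2\qquad\text{for all }i. \tag{19}$$

**Step 1 (noise keeps the class away from its pole).** Let $Z_n=\|Q\xi_n^\circ\|^2$ for $n_2\le n\le n_4$. By (6), $Z_{n_2}\ge\bar\tau$. The increment of $Q\xi^\circ$ is

$$\varsigma=\frac{Q(I-\xi^\circ\xi^{\circ\top})h^\circ}{1+h^{\circ\top}\xi^\circ}.$$

By (7) and (18), $\mathbb E_nh^\circ=\tau_{s,n}\theta+O(\tau\sqrt{\bar\tau}/\ell)$. Since $Q(I-\xi\xi^\top)\theta=-(\xi^\top\theta)Q\xi$, we get $\|\mathbb E_n\varsigma\|\le C\tau(\sqrt{Z_n}+\sqrt{\bar\tau}/\ell)$. Also $\|g^\circ r\|_M\ge c\|H^\circ\|\ge c$, so (19) gives $\mathbb E_n\|\varsigma\|^2\ge c\tau\bar\tau$. Therefore

$$\mathbb E_nZ_{n+1}-Z_n\ge\tau\bigl(c\bar\tau-CZ_n-C\sqrt{Z_n\bar\tau}/\ell\bigr).$$

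This is nonnegative when $Z_n\le2c_1\bar\tau$, for a small constant $c_1\le1/2$.

On the dataset, $|r|\le C(\sqrt\ell+\sqrt d\,\phi_n)\lesssim\sqrt{d\bar\tau}$. Together with (4), this gives

$$\mathbb E_n(Z_{n+1}-Z_n)^2\le8\,\mathbb E_n\langle Q\xi^\circ,\varsigma\rangle^2+2\,\mathbb E_n\|\varsigma\|^4\lesssim\tau^2d\bar\tau^2+\tau\bar\tau^3\lesssim\tau\bar\tau^3 .$$

By Lemma B.5, outside an event of probability $\widetilde O(\bar\tau)$,

$$\|Q\xi_n^\circ\|^2\ge c_1\bar\tau\qquad(n_2\le n\le n_4). \tag{20}$$

**Step 2 (moments of the spread).** Now let $Z_n=\|Q\Delta_n\|^2$ for $n_3\le n\le T$. Proposition D.1 gives

$$\sqrt{Z_{n_3}}\ge c\ell F-C(\iota\ell+\sqrt\ell)F\ge\bar\tau^2 .$$

By (9), (11) and (18), the increment $Q(\Lambda\Delta+\Xi')$ has conditional mean $-\tau_{s,n}Q\Delta+\widetilde O(\tau\bar\tau^{5/2})$, and $\mathbb E_n\|\Lambda\Delta\|^2\lesssim\tau\bar\tau^5$. Hence

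$$\mathbb E_nZ_{n+1}\ge(1-2\tau_{s,n})Z_n+\tfrac12\mathbb E_n\|Q\Xi'\|^2-\widetilde O(\tau\bar\tau^{9/2}). \tag{21}$$

Next, $B^2\lesssim1+\mu/\tau$, so

$$\tau^2d\,(r_n^*)^2\lesssim\tau\bar\tau^2+\mu\bar\tau^2+\bar\tau^6\lesssim\ell^{-A}\bar\tau^4 .$$

By (11) we have $\mathbb E_n\|\Xi'\|^2\lesssim\tau\bar\tau^4$, and so $\mathbb E_n\|\Xi'\|^4\lesssim\ell^{-A}\tau\bar\tau^8$. By Lemma B.1(d),

$$\mathbb E_n\langle Q\Delta,\Xi'\rangle^2\le C\tau^2(r_n^*)^2\|\Delta\|^2\omega_n\lesssim\ell^{-A}\tau\bar\tau^9 .$$

The terms involving $\Lambda\Delta$ contribute at most $C\|\Delta\|^2\,\mathbb E_n\|\Lambda\Delta\|^2\lesssim\tau\bar\tau^9$. Altogether,

$$\mathbb E_n(Z_{n+1}-Z_n)^2\lesssim\ell^{-A}\tau\bar\tau^8 . \tag{22}$$

**Step 3 (disagreements sustain the spread).** Let $z_*=c_2^2\bar\tau^4$, with $c_2\le1/2$ to be chosen. Suppose that $n_3\le n\le n_4$, that (20) holds at time $n$, and that $Z_n\ge z_*$.

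Let $\vartheta=\angle(\xi_j,\xi^\circ)$. The projection orthogonal to $\xi^\circ$ differs from $Q$ by $O(\phi_n)$. So at every time $n\ge n_3$,

$$\vartheta\ge\tfrac12\sqrt{Z_n}-\widetilde O(\bar\tau^{5/2}). \tag{23}$$

In the present case this gives $\vartheta\ge\sqrt{Z_n}/4$.

Since $\vartheta\lesssim\bar\tau^2$, (20) shows that the unit bisector $e$ of the two neurons has $1-(\theta^\top e)^2\ge c\bar\tau$. Lemmas B.2 and B.1(c), with $\sqrt\mu\le\bar\tau^{7/2}$, give

$$\|\mathbf 1_Wy\|_M^2\ge c\vartheta\bar\tau,\qquad \|\widehat{\mathbb E}\mathbf 1_Wxx^\top\|\le C\vartheta .$$

On $W$ we have $|f|\le\sum_ia_i^2\bigl(|(\xi_i-\xi^\circ)^\top x|+|\Delta^\top x|\bigr)$. By (18), it follows that

$$\|\mathbf 1_Wf\|_M^2\le Cq_n^2\phi_n^2\vartheta\le C\vartheta\bar\tau/\ell^2 .$$

The irregular examples have empirical measure at most $C\mu_0$, so by Lemma B.1(b) they contribute at most $C\mu$ to $\|r\|_M^2$. The regular examples in $W$ therefore contribute at least $c\vartheta\bar\tau$. With (19), we obtain

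$$\mathbb E_n\|Q\Xi'\|^2\ge c\,\tau^2d\,\vartheta\bar\tau\ge c_3\,\tau\bar\tau^2\sqrt{Z_n},$$

where $c_3\le1$ does not depend on $c_2$.

Take $c_2=c_3/8$. Then (21) gives $\mathbb E_nZ_{n+1}\ge Z_n$ whenever $z_*\le Z_n\le2z_*$. By Lemma B.5 and (22), $Z_{n_4}\ge z_*$ outside an event of probability $\widetilde O(\ell^{-A})$.

**Step 4 (the remaining contraction is polylogarithmic).** For $n\ge n_4$, put $\Theta_n=\prod_{n_4\le k<n}(1-2\tau_{s,k})^{-1}$. Lemma C.1 gives

$$\Theta_n\le(\Gamma_{s,n}/\Gamma_{s,n_4})^3\le C\ell^9 .$$

By (21), the total drift of $\Theta_nZ_n$ between $n_4$ and $T$ is at least $-\widetilde O(\bar\tau^{9/2})$. By (22), its martingale part has variance $\widetilde O(\ell^{-A}\bar\tau^8)$. Chebyshev's inequality gives $\Theta_TZ_T\ge z_*/2$ outside an event of probability $\widetilde O(\ell^{-A})$.

By (23), the two neurons are then at angle at least $c\bar\tau^2\ell^{-9/2}$ from each other at time $T$. One of them is at least half that far from their common pole, and this exceeds $\bar\tau^2/\ell^5$. For $A$ large, the failure probabilities sum to at most $1/5$. ∎
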